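# Minimax Estimation of the Optimal Risk for Infinite Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muselli and Ruffino studied classification problems where errors in a reliable region have infinite loss, unless their probability is below a tolerance $\tau$. They gave a condition under which the minimum of the empirical risk converges to the optimal risk. For every $h$ we construct a class of VC dimension $h$ on which every estimator based on $l$ examples misses the optimal risk by more than $\varepsilon$ with probability at least $\frac25\min\{1,(10^{-5}l/h)^h(1-\tau)^l\}$, for some distribution satisfying their condition. Here $\varepsilon<1/8$ and $\tau\le1/2$. When $\tau\le\varepsilon^2/2$, an upper bound of the same form shows that the worst-case sample size at confidence $2/3$ is $\frac h\tau(\ln\frac1\tau+\ln\ln\frac1\tau+O(1))$, uniformly in $h$.

A second construction concerns the number of examples needed to eliminate, with probability $1/2$, all the classifiers of infinite risk, that is, to obtain a random $\tau$-net. For each $h$ and all sufficiently small $\tau$, its worst-case value is $\frac h\tau\left(\ln\frac1\tau+\ln\ln\frac1\tau+1+O\left(\frac{\ln 2h}h\right)\right)$.

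## 1 Introduction

In some pattern recognition problems the labels in one part of the input space are so reliable that a classifier should not contradict them. Muselli and Ruffino [1] model this by an infinite loss, which is waived when the contradicted examples have probability below a tolerance $\tau$. They extend the bounds of Statistical Learning Theory [2] to this setting. They also show that the minimum of a computable empirical risk converges to the optimal risk, provided that nothing is gained by using the tolerance.

For a class of VC dimension $h$, the part of their bound due to the infinite loss calls for about $(h/\tau^2)\ln(1/\tau)$ examples. The classical theorem on $\varepsilon$-nets [3, 4] replaces $\tau^2$ by $\tau$, and Komlós, Pach and Woeginger [5] showed that

$$\frac h\tau\Big(\ln\frac1\tau+2\ln\ln\frac1\tau+O(1)\Big)$$

random examples suffice. The more recent bound in [6] also gives the coefficient 2. Lower bounds of order $(h/\tau)\ln(1/\tau)$ are known for the worst consistent classifier [7] and for rules that must return a member of the class [8], whereas unrestricted learning in the noiseless case needs only $O(h/\tau)$ examples [9]. The related problem of Neyman–Pearson classification is treated, up to logarithmic factors, in [10].

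These lower bounds do not apply to the estimation of the optimal risk, which can be much easier than learning [11, 12]. The usual hard class, formed by the $h$-subsets of $h/\tau$ points, illustrates the difference. It leads to a question on the support size of a distribution, which for fixed $\tau$ can be answered with $o(h)$ examples [12, 13]. At constant accuracy, property testing provides lower bounds of order $h$ for random classes [14] and of order $h/\ln h$ for many natural ones [12].

In this paper we prove a lower bound on the error probability of every estimator, for all $h$, all sample sizes, all $\tau\le1/2$ and all accuracies $\varepsilon<1/8$. When $\tau\le\varepsilon^2/2$ it determines the first two terms of the worst-case sample size, uniformly in $h$. The coefficient of $\ln\ln(1/\tau)$ is 1, and the estimator of [1] attains it. A refinement gives the third term for random $\tau$-nets, with an error that vanishes for large $h$, when $\tau$ is small enough in terms of $h$. To our knowledge, neither the second nor the third term was known to be necessary, even for the worst consistent classifier.

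Our classes are formed by the prefixes of the values of a linear map over a finite field. For $h=1$ the analysis amounts to the second moment method for percolation on a tree, as developed by Lyons [15]. The reduction from estimation to testing a mixture is standard [16].

## 2 The framework for classification with infinite losses

Let $\Gamma=\{\varphi(x,\alpha),\alpha\in\Lambda\}$ be a set of classifiers from $D$ to $\{-1,+1\}$. To avoid questions of measurability we take $\Lambda$ countable. The training set consists of $l$ independent examples $z=(x,y)$ with unknown law $\mu$. We write $R(\alpha)$ for the probability of misclassification and $R_{emp}(\alpha)$ for its frequency in the training set.

A certainty region $C\subset D\times\{-1,+1\}$ is given. Put

$$T_\alpha=\{(x,y)\in C:\varphi(x,\alpha)\ne y\}.$$

Denote by $\Lambda_0$, $\Lambda_\tau$ and $\Lambda_\infty$ the sets of parameters with $\mu(T_\alpha)=0$, $\mu(T_\alpha)<\tau$ and $\mu(T_\alpha)\ge\tau$, respectively. The expected risk of [1] and its computable empirical version are

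$$R_\tau(\alpha)=\begin{cases}R(\alpha)&\text{if }\alpha\in\Lambda_\tau\\ \infty&\text{otherwise,}\end{cases}\qquad R'_{emp}(\alpha)=\begin{cases}R_{emp}(\alpha)&\text{if no example lies in }T_\alpha\\ \infty&\text{otherwise.}\end{cases}$$

Let $R^*=\inf_\alpha R_\tau(\alpha)$ and $\hat R=\inf_\alpha R'_{emp}(\alpha)$.

**Definition 1.** *The distribution $\mu$ is* admissible *if $\Lambda_0\neq\emptyset$ and $\inf_{\alpha\in\Lambda_0}R_\tau(\alpha)=R^*$.*

This is condition (19) of [1], together with the requirement that $R^*$ be finite. For classes of finite VC dimension it ensures that $\hat R\to R^*$ in probability [1, Corollary 1]. We compare $\hat R$ with arbitrary *estimators*: possibly randomized functions of the training set, which may depend on everything except $\mu$.

The effect of the infinite loss is described by the event

$$\mathcal E=\{R'_{emp}(\alpha)<\infty\text{ for some }\alpha\in\Lambda_\infty\}.$$

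It says that the training set is not a $\tau$-net for the sets $T_\alpha$. On $\mathcal E$ the uniform deviation considered in [1, Theorem 3] is infinite. Thus every lower bound for $\mathbf P(\mathcal E)$ also limits the possible improvements of that theorem.

We use two known results. Let $\exp G^\Lambda(n)$ be the largest number of classifications that $\Gamma$ induces on $n$ points. If the VC dimension is at most $h$, Sauer's lemma gives

$$\exp G^\Lambda(n)\le(en/h)^h\qquad\text{for }n\ge h.\tag{1}$$

Furthermore [2, page 130],

$$\mathbf P\Big\{\sup_{\alpha}(R(\alpha)-R_{emp}(\alpha))>\varepsilon\Big\}\le4\exp\{G^\Lambda(2l)-(\varepsilon-1/l)^2l\}.\tag{2}$$

## 3 A lower bound for every estimator

Let $h\ge1$, let $q\ge64$ be a power of 2, and put $V=\mathbb F_q^h\setminus\{0\}$. A *node* of level $j\ge1$ is a pair $(v,s)$ with $v\in V$ and $s\in\mathbb F_q^j$. For a sequence $A=(a_1,a_2,\dots)$ in $\mathbb F_q^h$ with finitely many nonzero terms, define

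$$A_jv=(a_1\cdot v,\dots,a_j\cdot v),\qquad N_A=\{(v,A_jv):v\in V,\ j\ge1\}.$$

The set $N_A$ contains a fraction $q^{-j}$ of the nodes of level $j$.

The input space $D$ consists of the nodes and two more points, $x_0$ and $x_1$. It is countable, so it can be regarded as a subset of $\mathbb R$. The class $\Gamma_{h,q}$ contains:

- for each $A$, the classifier equal to $+1$ exactly on $N_A\cup\{x_1\}$;
- one further classifier, with parameter $\alpha_0$, equal to $+1$ exactly at $x_0$.

We take $C=(D\setminus\{x_0\})\times\{-1\}$. In all our distributions the label is $-1$, so we identify examples with points of $D$. Then $T_A=N_A\cup\{x_1\}$ and $T_{\alpha_0}=\emptyset$.

To place mass on the nodes, fix a depth $k$ and numbers $B_0=0,B_1,\dots,B_k$ whose increments $\beta_j=B_j-B_{j-1}$ satisfy

$$0\le\beta_j\le\beta,\qquad\text{where }\beta=2h\ln q.\tag{3}$$

Let $m$ be the measure that spreads mass $\beta_j(q^j-1)$ uniformly over level $j$, for $1\le j\le k$. Put $\kappa=e^{\beta/(q-1)}$. Then

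$$m(D)\le\frac{\beta q^{k+1}}{q-1},\qquad m(N_A)=\sum_{j=1}^k\beta_j(1-q^{-j})\ge B_k-\ln\kappa.\tag{4}$$

On each level $j\le k$, let $f_A$ be $0$ in $N_A$ and $(1-q^{-j})^{-1}$ outside $N_A$. Put $f_A=1$ at all other points. Multiplication by $f_A$ preserves the mass of every level, so $\int(f_A-1)\,dm=0$. By a *random* $A$ we mean one whose first $k$ terms are independent and uniform and whose other terms are zero.

We need three lemmas. The first two concern this construction, and the third will show that the resulting bound is sharp.

**Lemma 1.** *The VC dimension of $\Gamma_{h,q}$ is $h$.*

*Proof.* If $v_1,\dots,v_h$ is a basis, the nodes $(v_i,0)$ of level 1 are shattered by varying $a_1$.

Suppose that a set $U$ of $h+1$ points is shattered. Only $\alpha_0$ takes the value $+1$ at $x_0$, and only $\alpha_0$ takes the value $-1$ at $x_1$. Since $|U|\ge2$, the set $U$ consists of nodes $(v_i,s_i)$. Take a nontrivial linear relation among the $v_i$. Among the nodes with nonzero coefficient choose one, $(v,s)$, of smallest level $j$.

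There are $A$ and $A'$ with $U\subset N_A$ and $U\cap N_{A'}=U\setminus\{(v,s)\}$. Every other node in the relation has level at least $j$ and lies in both sets, so it satisfies $A_jv_i=A'_jv_i$. By linearity $A'_jv=A_jv=s$, which contradicts $(v,s)\notin N_{A'}$. □

**Lemma 2.** *Let $A,A'$ be independent and random, and put $K=\exp\int(f_Af_{A'}-1)\,dm$. On an extension of the probability space there are independent integer variables $J\in[0,k]$ and $S\ge0$ such that*

$$K\le\kappa^{\mathbf 1\{J\ge1\}}e^{B_J}q^{S/8},\qquad\mathbf P\{J=j\}\le q^{-hj},\qquad\mathbf E\,q^{S/8}\le\frac{31}{30}.\tag{5}$$

*The law of $S$ depends only on $h$ and $q$. Moreover, if $A_kv=A'_kv$ for some $v\in V$, then $J+S>k-h$.*

*Proof.* Extend $a_1-a'_1,\dots,a_k-a'_k$ to an infinite sequence of independent uniform vectors. Let $r_j$ be the rank of its first $j$ terms, with $r_0=0$. For $j\le k$, the fraction of $v\in V$ with $A_jv=A'_jv$ is $\rho(r_j)$, where

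$$\rho(r)=\frac{q^{h-r}-1}{q^h-1}.$$

We have $\rho(0)=1$, $\rho(h)=0$ and $\rho(r+1)\le\rho(r)/q$.

The fraction of level $j$ outside $N_A\cup N_{A'}$ is $1-2q^{-j}+q^{-j}\rho(r_j)$. Therefore

$$\ln K=\sum_{j=1}^k\beta_j\frac{\rho(r_j)-q^{-j}}{1-q^{-j}}\le\sum_{j\le k:\ r_j<j}\beta_j\rho(r_j).\tag{6}$$

Indeed, each fraction is at most $\rho(r_j)$, and it is nonpositive if $r_j=j$.

Call $j$ a *stall at rank $r$* if $r_{j-1}=r_j=r$, and let $g_r$ be the number of such indices. The rank is a Markov chain that remains at $r$ with probability $q^{r-h}$. Hence $g_0,\dots,g_{h-1}$ are independent, with $\mathbf P\{g_r\ge n\}=q^{-(h-r)n}$. Define

$$J=\min\{g_0,k\},\qquad S=\sum_{r=1}^{h-1}(h-r)g_r.$$

In the last sum of (6), the stalls at rank 0 contribute $B_J$, and each stall at rank $r\ge1$ contributes at most $\beta\rho(r)$. An increase of the rank contributes only after the first stall. If that stall has rank $r$, all these increases together contribute at most $\beta\sum_{r'>r}\rho(r')\le\beta\rho(r)/(q-1)$. It follows that

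$$\ln K\le B_J+\mathbf 1\{J\ge1\}\ln\kappa+2\beta\sum_{r=1}^{h-1}\rho(r)g_r.$$

For $1\le r<h$ we have $h\le(h-r)(1+r)$ and $(1+r)q^{-r}\le2/q$. Thus

$$2\beta\rho(r)\le4hq^{-r}\ln q\le\frac8q(h-r)\ln q\le\frac{h-r}8\ln q,$$

which proves the first inequality in (5). The second follows from the law of $g_0$. For the third, $q^{7/8}\ge32$ gives

$$\mathbf E\,q^{S/8}\le\prod_{i\ge1}(1-32^{-i})^{-1}\le\Big(1-\frac1{31}\Big)^{-1}.$$

Finally, $A_kv=A'_kv$ implies $r_k<h$. More than $k-h$ of the first $k$ indices are then stalls at ranks below $h$, and their number is at most $J+S$. □

The next estimate has the form known for compression schemes [17], but it needs only the growth function. Its proof is a variant of the ghost sample argument [2].

**Lemma 3.** *For every $\Gamma$, $C$, $\mu$ and $0<\tau<1$,*

$$\mathbf P(\mathcal E)\le2\exp\Big\{G^{\Lambda_\infty}\Big(\Big\lceil\frac l{1-\tau}\Big\rceil\Big)\Big\}(1-\tau)^l.$$

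*Proof.* List the sets $T_\alpha$, $\alpha\in\Lambda_\infty$, as $T_1,T_2,\dots$. Let $E_i$ consist of the $l$-tuples that avoid $T_i$ and meet every earlier set. The $E_i$ form a partition of $\mathcal E$.

Draw $n=\lceil l/(1-\tau)\rceil$ independent examples. Let $H_i$ be the event that at least $l$ of them lie outside $T_i$ and that the first $l$ of these form a tuple in $E_i$. Summing over the position $l+j$ of the last member of this tuple, and using $\mu(T_i)\ge\tau$, we get

$$\mathbf P(H_i)=\mu^l(E_i)\sum_{j=0}^{n-l}\binom{l-1+j}j\mu(T_i)^j\ge\mu^l(E_i)\,\frac{\mathbf P\{\mathrm{Bin}(n,1-\tau)\ge l\}}{(1-\tau)^l}.$$

A binomial variable is at least the integer part of its mean with probability at least $1/2$ [18]. Hence $\mu^l(E_i)\le2(1-\tau)^l\,\mathbf P(H_i)$.

Two sets with the same trace on the $n$ examples select the same tuple, so at most one of the two corresponding events occurs. Consequently $\sum_i\mathbf P(H_i)\le\exp G^{\Lambda_\infty}(n)$, and the claim follows by summing over $i$. □

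We can now prove the lower bound and its counterpart for $\hat R$.

**Theorem 1.** *Consider the class $\Gamma_{h,64}$, of VC dimension $h$, with the region $C$ defined above. Let $l\ge1$, $0<\tau\le1/2$ and $0<\varepsilon<1/8$. For every estimator $\tilde R$ there is an admissible distribution such that*

$$\mathbf P\{|\tilde R-R^*|>\varepsilon\}\ge\frac25\min\Big\{1,\Big(\frac l{10^5h}\Big)^h(1-\tau)^l\Big\}.\tag{7}$$

*The same statement holds for $\mathbf P\{R_\tau(\tilde\alpha)>R^*+\varepsilon\}$, for every rule that selects a parameter $\tilde\alpha\in\Lambda$.*

*Proof.* Here $q=64$ and $\kappa\le1.15^h$. Suppose first that $l>10^5h$. Let $k\ge2$ be the largest integer with $17hq^k\le l$, and for $1\le j\le k$ put

$$d_j=\min\{j,k+1-j\},\qquad B_j=(j-1)h\ln q-2\ln d_j.$$

Then $B_1=0$ and $|\beta_j-h\ln q|\le2\ln2$ for $j\ge2$, so (3) holds. By (4), $m(D)\le8.5hq^k\le l/2$.

Let $\nu$ be the probability measure obtained from $m/l$ by placing the remaining mass at $x_0$. The value $\sigma=\nu(N_A)$ does not depend on $A$. Since $q^{k-1}>l/(17\cdot64^2h)$, (4) gives

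$$\nu(x_0)\ge\frac12,\qquad e^{l\sigma}\ge\Big(\frac l{10^5h}\Big)^h.\tag{8}$$

Let $\nu_A=f_A\nu$, and let $\bar\nu$ be the average of $\nu_A^l$ over a random $A$. The density $W$ of $\bar\nu$ with respect to $\nu^l$ satisfies

$$\int W^2d\nu^l=\mathbf E\Big(\int f_Af_{A'}\,d\nu\Big)^l=\mathbf E\Big(1+\frac{\ln K}l\Big)^l\le\mathbf EK.$$

By Lemma 2 and $\sum_jd_j^{-2}\le\pi^2/3$,

$$\mathbf EK\le\frac{31}{30}\Big(1+\kappa q^{-h}\frac{\pi^2}3\Big)<\frac{10}9.$$

The Cauchy–Schwarz inequality now bounds the total variation distance:

$$\|\bar\nu-\nu^l\|_{TV}=\frac12\int|W-1|\,d\nu^l\le\frac16.\tag{9}$$

If $l\le10^5h$, let $\nu$ and all the $\nu_A$ be the point mass at $x_0$. Then $\sigma=0$, and (8) and (9) still hold.

In both cases define

$$\gamma=\min\Big\{1,\frac{1-\tau}{1-\sigma}\Big\},\qquad\mu_0=\gamma\nu+(1-\gamma)\delta_{x_1}.\tag{10}$$

For every $A$ we have $\mu_0(T_A)=1-\gamma(1-\sigma)\ge\tau$. Thus $\Lambda_\tau=\Lambda_0=\{\alpha_0\}$ under $\mu_0$. This distribution is admissible, with $R^*=\gamma\nu(x_0)\ge1/4$. Under $\nu_A$ the classifier $A$ has risk zero, so $\nu_A$ is admissible with $R^*=0$.

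The event $\{\tilde R\le1/8\}$ is therefore an error under $\mu_0$, and its complement is an error under every $\nu_A$. Since $\mu_0^l\ge\gamma^l\nu^l$, (9) yields

$$\mu_0^l\{\tilde R\le1/8\}+\bar\nu\{\tilde R>1/8\}\ge\frac56\gamma^l.$$

Hence either $\mu_0$ or some $\nu_A$ has error probability at least $\frac5{12}\gamma^l$. As $\gamma^l\ge\min\{1,e^{l\sigma}(1-\tau)^l\}$, (7) follows from (8).

For a rule $\tilde\alpha$, use the event $\{\tilde\alpha\ne\alpha_0\}$. It gives infinite risk under $\mu_0$, while its complement gives excess risk at least $1/2$ under every $\nu_A$. □

**Theorem 2.** *Let $\Gamma$ have VC dimension at most $h$, and let $l\ge h$, $0<\varepsilon<1/8$ and $0<\tau\le\varepsilon^2/2$. For every $C$ and every admissible distribution,*

$$\mathbf P\{|\hat R-R^*|>\varepsilon\}\le9\Big(\frac{6l}h\Big)^h(1-\tau)^l.\tag{11}$$

*Proof.* If $\hat R<R^*-\varepsilon$, then either $\mathcal E$ occurs or $R(\alpha)-R_{emp}(\alpha)>\varepsilon$ for some $\alpha\in\Lambda_\tau$. By Lemma 3, (1) and (2), this has probability at most

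$$(2el/h)^h\big(2(1-\tau)^l+4e^{2\varepsilon}e^{-\varepsilon^2l}\big).$$

For $\alpha\in\Lambda_0$ we have $\hat R\le R_{emp}(\alpha)$ almost surely, and by admissibility $R(\alpha)$ can be taken arbitrarily close to $R^*$. Hoeffding's inequality then gives $\mathbf P\{\hat R>R^*+\varepsilon\}\le e^{-2\varepsilon^2l}$. It remains to add the two bounds and use $e^{-\varepsilon^2}\le1-\tau$. □

Let $l^*$ be the least sample size with the following property: for every class of VC dimension at most $h$ and every $C$, some estimator has $\mathbf P\{|\tilde R-R^*|>\varepsilon\}\le\delta$ under all admissible distributions.

**Corollary 1.** *Let $0<\varepsilon<1/8$, $0<\tau\le\varepsilon^2/2$ and $0<\delta\le1/3$, and put $u=\ln\frac1\tau+\frac1h\ln\frac1\delta$. Then*

$$l^*=\frac h{-\ln(1-\tau)}\big(u+\ln u+O(1)\big),$$

*where the remainder is bounded by an absolute constant. The estimator $\hat R$ attains this expansion. In particular, for $\delta=1/3$,*

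$$l^*=\frac h\tau\Big(\ln\frac1\tau+\ln\ln\frac1\tau+O(1)\Big).$$

*Proof.* Write $x=-l\ln(1-\tau)/h$. Consecutive values of $l$ change $x$ by less than 1, and $u>\ln128$.

The right hand side of (11) is at most $\delta$ when $x-\ln x\ge u+4$. This holds for $x\ge u+\ln u+6$, which also ensures $l\ge h$.

The right hand side of (7) exceeds $\delta$ when $x-\ln x<u-13$. If $u>30$, this holds for all $x\in[u+\ln u-15,\ u+\ln u-14]$, since such $x$ are at least $u/2$. Smaller samples cannot do better, because an estimator may discard examples. If $u\le30$, the lower bound is absorbed by the remainder. □

After removing $\alpha_0$, the proof of Theorem 1 also applies to distribution-free testing from samples. The bound (7) holds for the worst-case error probability of every test, even with two-sided error, that distinguishes "some classifier has risk 0" from "every classifier has risk at least $\tau$". For small $\tau$ this decision needs at least a constant times $\ln(1/\tau)$ as many examples as learning to error $\tau$ in the first case [9], uniformly in $h$.

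## 4 A finer construction for the empirical risk

By Lemma 3 and (1), for $l\ge h$,

$$\mathbf P(\mathcal E)\le2\Big(\frac{e(l+1)}{(1-\tau)h}\Big)^h(1-\tau)^l.\tag{12}$$

We now show that the constant $e$, which comes from Sauer's lemma, cannot be lowered. This remains true at the sample sizes where $\mathbf P(\mathcal E)$ begins to fall. The idea is to attach a long chain to each node of the last level, and to let a classifier enter up to $h$ of these chains.

Throughout the section $h$ is fixed and $l$ is large. Let $q$ be the power of 2 with $64h^2\le q<128h^2$, so that $\kappa\le1.15$. Put $n_0=\lceil h\ln(2|V|)\rceil$, and note that $h^2\ln q\le n_0\le7h^3$. Let $k$ be the largest integer for which

$$w=\frac{(h-\frac12)\,l}{|V|q^k}\ge2hn_0,$$

and put $n=\lfloor w\rfloor$. Then $2hn_0\le n<2qhn_0\le1792h^6$, while $k\to\infty$ with $l$. Choose an integer $t$ that is the sum of at least $(n-n_0)^h/(hn)$ tuples in $\{n_0,\dots,n-1\}^h$. This is possible because the sums take at most $hn$ values.

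The new input space consists of $x_0$, $x_1$, the nodes of level at most $k$, and a *chain* of points $(v,s,1),\dots,(v,s,n)$ for each node $(v,s)$ of level $k$. Call a function $\xi:V\to\{0,\dots,n\}$ *valid* if its support is linearly independent and $\sum_v\xi(v)=t$. For every $A$ and every valid $\xi$, put

$$N_{A,\xi}=N_A\cup\{(v,A_kv,i):v\in V,\ 1\le i\le\xi(v)\},$$

with $N_A$ restricted to the first $k$ levels. The class $\Gamma'$ contains $\alpha_0$ and the classifiers equal to $+1$ exactly on $N_{A,\xi}\cup\{x_1\}$. As before, all labels are $-1$ and $C$ covers every point except $x_0$.

**Lemma 4.** *The VC dimension of $\Gamma'$ is at most $h$.*

*Proof.* Suppose that a set $U$ of $h+1$ points is shattered. As in Lemma 1 it avoids $x_0$ and $x_1$, so it lies in some $N_{A,\xi}$. Two chain points of $U$ with the same vector $v$ would belong to the same chain, and such a pair cannot be shattered. The vectors of the chain points of $U$ are thus distinct members of the support of $\xi$, and hence are linearly independent.

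A nontrivial linear relation among the $h+1$ vectors of $U$ must therefore involve a node. Choose such a node of smallest level, and regard chain points as having level $k$. The argument of Lemma 1 shows that no classifier omits this node while containing the rest of $U$. □

Give each chain point mass $1/h$, and consider a Poisson process with this intensity on the chains. Let $H_A$ be the event that, for some valid $\xi$, the process avoids all the chain points of $N_{A,\xi}$. Its probability $p$ does not depend on $A$.

**Lemma 5.** *We have $p\ge e^{-n}$ and*

$$q^{hk}\,p\,e^{t/h}\ge\frac{l^h}{64\,hn\,h!}.\tag{13}$$

*Proof.* A single valid $\xi$ gives $p\ge e^{-t/h}\ge e^{-n}$.

Let $L(v)$ be the length of the unoccupied initial segment of the chain at $(v,A_kv)$. These variables are independent, with

$$\mathbf P\{L(v)=i\}=e^{-i/h}(1-e^{-1/h})\quad(i<n),\qquad\mathbf P\{L(v)\ge n_0\}\le\frac1{2|V|}.$$

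Choose an unordered basis, and prescribe values of $L$ on it that lie in $\{n_0,\dots,n-1\}$ and have sum $t$. Require also that $L(v)<n_0$ for all other $v$, which has probability at least $1/2$. Different choices give disjoint events, each contained in $H_A$.

The number of unordered bases is $q^{h^2}\prod_{i=1}^h(1-q^{-i})/h!\ge|V|^h/(2\,h!)$. Hence

$$p\ge\frac{|V|^h}{4\,h!}\cdot\frac{(n-n_0)^h}{hn}\cdot e^{-t/h}(1-e^{-1/h})^h.$$

Put $\theta=1-1/(2h)$. Then $1-e^{-1/h}\ge\theta/h$, $n-n_0\ge\theta n\ge\theta^2w$ and $|V|q^kw=\theta hl$. Since $\theta^h\ge1/2$, (13) follows. □

We now define $m$ on the nodes as in Section 3, with $d_j=\min\{j,k+1-j\}$ and

$$B_j=\max\{0,\ jh\ln q+\ln(p/100)-2\ln d_j\},\qquad1\le j\le k.\tag{14}$$

Here $B_1\le h\ln q$, and the second entry of the maximum has increments within $2\ln2$ of $h\ln q$. Thus (3) holds.

Extend $m$ to the chains by the masses $1/h$. The chains have total mass at most $l-l/(2h)$. By (4) and $q^k\le l/(2n_0|V|)$, the nodes have mass at most

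$$4hq^k\ln q\le\frac{2l}{h|V|}\le\frac l{2h}.$$

We can therefore add mass at $x_0$ so that $m$ has total mass $M=l+l^{2/3}$. Put $\nu=m/M$.

**Lemma 6.** *If $l$ is large enough in terms of $h$, a sample of $l$ independent points from $\nu$ avoids some set $N_{A,\xi}$ with probability at least $5/6$.*

*Proof.* Let $X$ be a Poisson process with intensity $m$. Define

$$W=\frac1p\,\mathbf E_A\Big[\mathbf 1_{H_A}\prod_{x\in X}f_A(x)\Big],$$

where $A$ is random, points are counted with multiplicity, and $f_A=1$ outside the nodes. If $W>0$, then $X$ avoids some $N_{A,\xi}$.

The restrictions of $X$ to the nodes and to the chains are independent, and $\mathbf E\prod_{x\in X}g(x)=\exp\int(g-1)\,dm$ for $g\ge0$. In particular $\mathbf EW=1$.

Let $O$ be the event that $A_kv=A'_kv$ for some $v\in V$. For a pair $(A,A')$ outside $O$, the events $H_A$ and $H_{A'}$ involve different chains and are independent. For every pair, $\mathbf P(H_A\cap H_{A'})\le p$. Hence

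$$\mathbf EW^2\le\mathbf EK+\frac1p\,\mathbf E[K\mathbf 1_O].\tag{15}$$

By (5) and (14),

$$\mathbf E\big[\kappa^{\mathbf 1\{J\ge1\}}e^{B_J}\big]\le1+1.15\sum_{j=1}^k\Big(q^{-hj}+\frac p{100\,d_j^2}\Big)\le1.06,$$

so $\mathbf EK\le1.1$.

We split the last term of (15) according to the value of $J$. By Lemma 5, $p$ is bounded below by a positive number depending only on $h$. For large $l$, the maximum in (14) is therefore attained by its second entry whenever $j\ge k/2$. The contribution of $\{J\ge k/2\}$ is then at most

$$\frac{31}{30}\cdot1.15\sum_{j=1}^k\frac1{100\,d_j^2}<0.04.$$

On $O\cap\{J<k/2\}$, Lemma 2 gives $S>k/2-h$. By independence, this part contributes at most

$$\frac{1.06}p\,\mathbf E\big[q^{S/8}\mathbf 1\{S>k/2-h\}\big].$$

This tends to zero with growing $l$, because $q^{S/8}$ is integrable and its law does not depend on $l$.

Thus $\mathbf EW^2\le1.15$ for large $l$, and $\mathbf P\{W>0\}\ge1/\mathbf EW^2>0.86$. Finally, realize $X$ as an initial segment, of Poisson length with mean $M$, of an independent sequence from $\nu$. By Chebyshev's inequality this length is at least $l$ with probability tending to 1. In that case every set avoided by $X$ is avoided by the first $l$ points. □

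These lemmas lead to the converse of (12).

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $h\ge1$ there is $l_0(h)$ such that, for all $l\ge l_0(h)$ and $0<\tau<1$, some finite class of VC dimension at most $h$, some region $C$ and some admissible distribution satisfy*

$$\mathbf P(\mathcal E)\ge\frac56\min\Big\{1,\ \frac c{h^8}\Big(\frac{el}h\Big)^h(1-\tau)^l\Big\}.\tag{16}$$

*Proof.* Use the class $\Gamma'$. All the sets $N_{A,\xi}$ have the same mass $I=m(N_A)+t/h$. By (4), (13) and (14),

$$e^I\ge\frac{q^{hk}p\,e^{t/h}}{100\kappa}\ge\frac{l^h}{7360\,hn\,h!}.$$

Also $I\le hk\ln q+n=O(\ln l)$ for fixed $h$. Hence $\sigma=\nu(N_{A,\xi})=I/M$ satisfies $l\sigma\ge I-1$ for large $l$. Using $n\le1792h^6$ and $h!\le e\sqrt h\,(h/e)^h$, we obtain

$$e^{l\sigma}\ge c\,h^{-8}(el/h)^h$$

for an absolute constant $c>0$.

Define $\gamma$ and $\mu_0$ by (10). Under $\mu_0$ all the parameters except $\alpha_0$ belong to $\Lambda_\infty$, and $\mu_0$ is admissible. Lemma 6 and $\mu_0^l\ge\gamma^l\nu^l$ give

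$$\mathbf P(\mathcal E)\ge\frac56\gamma^l\ge\frac56\min\{1,e^{l\sigma}(1-\tau)^l\}.\qquad\square$$

In this example a surviving classifier of infinite risk makes no training error, so it is a minimizer of $R'_{emp}$.

Let $l_{net}(h,\tau)$ be the least $l$ such that $\mathbf P(\mathcal E)\le1/2$ for every class of VC dimension at most $h$, every $C$ and every $\mu$.

**Corollary 2.** *There is an absolute constant $c'$ such that, for every $h\ge1$ and all $\tau$ small enough in terms of $h$,*

$$-8\ln h-c'\ \le\ \tau\,l_{net}(h,\tau)-h\Big(\ln\frac1\tau+\ln\ln\frac1\tau+1\Big)\ \le\ 2.$$

*Proof.* Fix $h$ and a real number $b$, and let $\tau\to0$ with

$$\tau l=h\Big(\ln\frac1\tau+\ln\ln\frac1\tau+1\Big)+b+o(1).$$

Then $l\to\infty$ and $(el/h)^h(1-\tau)^l\to e^{-b}$. For $b=2$, the right hand side of (12) tends to $2e^{-2}<1/2$; rounding $l$ down gives the upper bound. For $b=\ln c-8\ln h-1$, the right hand side of (16) is eventually $5/6$. The lower bound follows, because $\mathbf P(\mathcal E)$ is nonincreasing in $l$ for each fixed problem. □

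Corollary 2 concerns random samples and gives no lower bound for the smallest $\tau$-net. Unlike Corollary 1, it requires $\tau$ to be small in terms of $h$. We have not determined whether an estimator other than $\hat R$ can improve the term $O(1)$ in Corollary 1.
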